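\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\bfA}{\bm{A}}
\newcommand{\bfB}{\bm{B}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfV}{\bm{V}}
\newcommand{\bfW}{\bm{W}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfeta}{\bm{\eta}}
\newcommand{\bfxi}{\bm{\xi}}

\begin{document}

\title[Max-Domain of Attraction via Slutsky's Lemma]{The Functional
Max-Domain of Attraction via Slutsky's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{afhz15} showed that a process in $C[0,1]$ is attracted to a max-stable
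process, in the sense of functional distribution functions, if and only if its
copula process is attracted to the corresponding standard max-stable process.
The marginal distribution functions are assumed to be continuous and to
satisfy a uniform domain of attraction condition with the same norming
functions. We give a short proof of this theorem. On the uniform scale, the
distance between the two normalized maxima is bounded by a deterministic null
sequence, and both implications reduce to Slutsky's lemma on the real line.
Neither the $D$-norm nor any other spectral representation is used.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bfxi=(\xi_t)_{t\in[0,1]}$ be a stochastic process with paths in $C[0,1]$
and nondegenerate margins, and let $\bfxi^{(1)},\bfxi^{(2)},\dots$ be
independent copies of it. One calls $\bfxi$ a \emph{max-stable process} (MSP)
if, for suitable continuous functions $c_n>0$ and $d_n$,
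\begin{equation}\label{eqn:msp}
\max_{1\le i\le n}\bfxi^{(i)}=_D c_n\bfxi+d_n,\qquad n\in\N.
\end{equation}
An MSP is \emph{standard} (SMSP) if every margin has the distribution function
(df) $\exp(x)$, $x\le0$.

Write $E[0,1]$ for the set of bounded real functions on $[0,1]$ with finitely
many discontinuities, and $E^-[0,1]$ for the set of its nonpositive members.
\citet{afh13} treat the map $f\mapsto P(\bfxi\le f)$ on $E[0,1]$ as the df of
$\bfxi$. A process $\bfX$ lies in the \emph{functional domain of attraction}
of $\bfxi$ if the dfs of its linearly normalized maxima converge pointwise to
this map.

For random vectors, attraction to a max-stable law splits into a condition on
the margins and a condition on the copula; see \citet{gal78} and
\citet{deh84}. The analogue for weak convergence in $C[0,1]$ is due to
\citet{hl01}. For convergence of functional dfs,
\citet[Theorem 2.1]{afhz15} proved that $\bfX$ is attracted if and only if its
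copula process is, provided that the marginal dfs of $\bfX$ are continuous and
satisfy the uniform convergence condition \eqref{eqn:margins} below. Our
purpose is to give a simpler proof of their result, which appears here with
the same hypotheses and conclusion as Theorem \ref{thm:main}.

The original proof, which is the only one known to us, transforms the
threshold function $f$, and the transformed threshold depends on $n$. Each
implication then requires its own two-sided approximation and its own boundary
case. The continuity of the limiting df is taken from the $D$-norm
representation of \citet{afh13}, which rests on the spectral representation of
\citet{ghv90}.

We transform the paths instead. Once the normalized maxima of $\bfX$ and of
its copula process are both put on the uniform scale, the argument of
\citet{pol20} bounds their sup-distance by a deterministic null sequence. This
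bound is the only use of the marginal condition, and it is symmetric in the
two maxima, so that one lemma yields both implications. Exploiting uniform
convergence of the margins path by path is familiar from the theory of weak
convergence; see \citet{hl01} and \citet[Section 9.2]{hf06}. Convergence of
functional dfs does not in general imply weak convergence
\citep[Example 3.3]{afh13}, so Slutsky's lemma in $C[0,1]$ is not available.
But the real-valued version suffices, applied to the largest excess of a path
over a threshold function. Apart from basic probability, we quote only the
classical form of the univariate max-stable laws.

Section \ref{sec:copula} contains this lemma, preceded by direct proofs of the
two properties of the limit process that it requires. In Section
\ref{sec:main} we derive the bound and the theorem.

Processes are printed in bold type, and superscripts $(i)$ indicate
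independent copies. Maxima, powers and inequalities of functions are
understood at every $t\in[0,1]$. For a family of maps $(G_t)_{t\in[0,1]}$ we
write $G(f)$ for the function $t\mapsto G_t(f(t))$. The symbols $=_D$ and
$\to_D$ denote equality and convergence in distribution; \emph{rv} stands for
random variable and \emph{a.s.}\ for almost surely.

\section{Convergence to a Max-Stable Copula Process}\label{sec:copula}

A \emph{copula process} is a $[0,1]$-valued process with continuous paths and
uniform margins. Throughout this section, $\bfV$ is a copula process such that
\begin{equation}\label{eqn:stable}
\max_{1\le i\le n}\bfV^{(i)}=_D\bfV^{1/n},\qquad n\in\N.
\end{equation}
For $h\in E[0,1]$ and $v\in C[0,1]$ put
\[
S_h(v):=\sup_{t\in[0,1]}\big(v(t)-h(t)\big).
\]
The map $S_h$ is $1$-Lipschitz for the sup-norm, and $S_h(v)\le x$ means
$v\le h+x$. A multiplicative version of this functional occurs, for another
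purpose, at the end of Section 2 of \citet{afhz15}.

Both assertions of our first lemma are known. For (i) see \citet{ghv90} and
\citet[Lemmas 2.1 and 2.2]{afh13}. Assertion (ii) follows from Lemma 2.7 of
the latter paper, where the $D$-norm is used. We deduce them directly from
\eqref{eqn:stable}. The device of taking roots in the max-stability relation
also appears in the proof of Lemma 2.1 there.

\begin{lemma}\label{lem:limit}
\textup{(i)} We have $P(0<\bfV<1)=1$.

\textup{(ii)} We have $P(S_h(\bfV)=0)=0$ for every $h\in E[0,1]$.
\end{lemma}

\begin{proof}
(i) Fix $u\in\{0,1\}$. Let $\tau(v)$ be the first time at which the continuous
path $v$ takes the value $u$, with $\tau(v):=2$ if there is none. Put
$\bfW:=\max(\bfV^{(1)},\bfV^{(2)})$. By \eqref{eqn:stable},
$\tau(\bfW)=_D\tau(\bfV^{1/2})=\tau(\bfV)$. Thus, for $i=1,2$, the bounded rv
$\tau(\bfW)-\tau(\bfV^{(i)})$ has mean zero. It is nonnegative if $u=0$ and
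nonpositive if $u=1$, so it vanishes a.s. The independent rvs
$\tau(\bfV^{(1)})$ and $\tau(\bfV^{(2)})$ therefore coincide a.s., which forces
$\tau(\bfV)$ to be a.s.\ constant. The constant is $2$, because $P(V_t=u)=0$
for each $t\in[0,1]$.

(ii) By \eqref{eqn:stable}, $P(\bfV^r\le h)^n=P(\bfV^{r/n}\le h)$ for all
$r>0$ and $n\in\N$. Hence
\[
P\big(\bfV^{n/(n+1)}\le h\big)^n=P\big(\bfV^{1/(n+1)}\le h\big)
=P(\bfV\le h)^{n+1}.
\]
By (i), the continuous function $\bfV^{n/(n+1)}-\bfV$ has a positive minimum
a.s. Consequently,
\[
P(S_h(\bfV)<0)\ge P\big(\bfV^{n/(n+1)}\le h\big)=P(S_h(\bfV)\le0)^{1+1/n},
\]
and it remains to let $n\to\infty$.
\end{proof}

Let $E^\circ[0,1]$ consist of those $h\in E[0,1]$ with $0<\inf h\le\sup h<1$.
The next result is the form of Slutsky's lemma that we need. The cut-off near
the upper endpoint in its proof is taken from \citet{afhz15}.

\begin{lemma}\label{lem:slutsky}
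Let $\bfA_n$, $\bfB_n$, $n\in\N$, be processes in $C[0,1]$ such that
$\norm{\bfA_n-\bfB_n}_\infty\to0$ in probability and
\begin{equation}\label{eqn:interior}
P(\bfA_n\le h)\to_{n\to\infty}P(\bfV\le h),\qquad h\in E^\circ[0,1].
\end{equation}
Then, for every $h\in E[0,1]$, both $P(S_h(\bfB_n)<0)$ and $P(\bfB_n\le h)$
converge to $P(\bfV\le h)$.
\end{lemma}

\begin{proof}
Take $h\in E[0,1]$ and put $p:=P(\bfV\le h)$. For $0<\eps<1/2$ the function
$h_\eps:=\min(\max(h,\eps),1-\eps)$ belongs to $E^\circ[0,1]$. The inequalities
$\bfV\le h$ and $\bfV\le h_\eps$ are equivalent on the event
$\{\eps<\bfV\le1-\eps\}$, whose probability tends to one as $\eps\downarrow0$
by Lemma \ref{lem:limit}\,(i). Since $\bfA_n\le h$ and $\bfA_n\le1-\eps$
together imply $\bfA_n\le h_\eps$, we get
\[
\limsup_{n\to\infty}P(\bfA_n\le h)
\le P(\bfV\le h_\eps)+1-P(\bfV\le1-\eps)\to_{\eps\downarrow0}p.
\]
For the matching lower bound we may assume $p>0$. Then $h\ge p$, as the margins
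of $\bfV$ are uniform. So $h\ge h_\eps$ for $\eps\le p$, and
\[
\liminf_{n\to\infty}P(\bfA_n\le h)\ge P(\bfV\le h_\eps)\to_{\eps\downarrow0}p.
\]

Thus \eqref{eqn:interior} holds on all of $E[0,1]$. Applied to $h+x$,
$x\in\R$, it yields $S_h(\bfA_n)\to_D S_h(\bfV)$. As
$\abs{S_h(\bfA_n)-S_h(\bfB_n)}\le\norm{\bfA_n-\bfB_n}_\infty$, Slutsky's lemma
gives $S_h(\bfB_n)\to_D S_h(\bfV)$. The limit has no atom at zero by Lemma
\ref{lem:limit}\,(ii), and the assertion follows.
\end{proof}

\section{Reduction to the Copula Process}\label{sec:main}

Consider a process $\bfX$ in $C[0,1]$ whose marginal dfs $F_t$ are continuous,
and an MSP $\bfxi$ with marginal dfs $G_t$. By the Fisher--Tippett--Gnedenko
theorem \citep[Theorem 1.1.3]{hf06}, each $G_t$ is, up to location and scale,
of the form $\exp(-(1+\gamma x)^{-1/\gamma})$, $1+\gamma x>0$, read as
$\exp(-e^{-x})$ if $\gamma=0$. We use only that $G_t$ is continuous and takes
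each value $u\in(0,1)$ at exactly one point $G_t^{-1}(u)$.

We first recall why the usual marginal transformations are well defined; see
\citet{ss17} for a much more general treatment. If $(t_k,x_k)\to(t,x)$, then
$\xi_{t_k}-x_k\to\xi_t-x$ a.s., and the limit has no atom at zero. Hence
$G_t(x)$ is jointly continuous in $(t,x)$, and so is $F_t(x)$ for the same
reason. The inequalities $x<G_t^{-1}(u)<y$ are equivalent to the open
condition $G_t(x)<u<G_t(y)$, so $G_t^{-1}(u)$ is jointly continuous on
$[0,1]\times(0,1)$, and thus bounded on compact subsets. In particular,
\begin{equation}\label{eqn:classes}
G(f)\in E[0,1]\text{ for }f\in E[0,1],\qquad
G^{-1}(h)\in E[0,1]\text{ for }h\in E^\circ[0,1],
\end{equation}
and
\[
\bfU:=F(\bfX),\qquad \bfV:=G(\bfxi)
\]
are copula processes. Equation \eqref{eqn:msp} gives
$G_t(c_n(t)x+d_n(t))=G_t(x)^{1/n}$. Applying $G$ to both sides of
\eqref{eqn:msp} therefore shows that $\bfV$ satisfies \eqref{eqn:stable}. By
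Lemma \ref{lem:limit}\,(i),
\[
\bfeta:=\log(\bfV)
\]
is a well-defined SMSP and $\bfxi=G^{-1}(\exp(\bfeta))$ a.s. One may equally
well start from these margins $G_t$ and an arbitrary SMSP $\bfeta$, and define
$\bfxi$ by the last formula. Indeed, $\exp(\bfeta)$ satisfies
\eqref{eqn:stable}, and applying $G^{-1}$ leads back to \eqref{eqn:msp}.

Given norming functions $a_n>0$ and $b_n$ in $C[0,1]$, we compare the maxima
\[
\bfY_n:=\max_{1\le i\le n}\frac{\bfX^{(i)}-b_n}{a_n},\qquad
\bfeta_n:=n\max_{1\le i\le n}\big(\bfU^{(i)}-1\big).
\]
Only their distributions matter, so we take $\bfU^{(i)}=F(\bfX^{(i)})$.

\begin{theorem}[\citealp{afhz15}]\label{thm:main}
Let $\bfX$, $\bfxi$ and $\bfeta$ be as above, and assume that
\begin{equation}\label{eqn:margins}
\sup_{t\in[0,1]}\abs{n\big(F_t(a_n(t)f(t)+b_n(t))-1\big)-\log G_t(f(t))}
\to_{n\to\infty}0
\end{equation}
whenever $f\in E[0,1]$ and $\inf_{t\in[0,1]}G_t(f(t))>0$. Then the following
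two statements are equivalent:
\begin{align}
P(\bfY_n\le f)&\to_{n\to\infty}P(\bfxi\le f),\qquad f\in E[0,1];
\label{eqn:process}\\
P(\bfeta_n\le g)&\to_{n\to\infty}P(\bfeta\le g),\qquad g\in E^-[0,1].
\label{eqn:copula}
\end{align}
\end{theorem}

\begin{proof}
The function
\[
H_{n,t}(x):=\exp\Big(n\big(F_t(a_n(t)x+b_n(t))-1\big)\Big),\qquad x\in\R,
\]
is nondecreasing with values in $[0,1]$. Since $F_t$ commutes with maxima, we
have $\exp(\bfeta_n)=H_n(\bfY_n)$. Fix an integer $k\ge2$. Condition
\eqref{eqn:margins}, applied to the functions $f=G^{-1}(j/k)$, shows that
\[
\eps_{n,k}:=\max_{0<j<k}\,\sup_{t\in[0,1]}
\abs{H_{n,t}\big(G_t^{-1}(j/k)\big)-j/k}\to_{n\to\infty}0.
\]
If $G_t(x)\in[j/k,(j+1)/k]$ with $0\le j<k$, then, by monotonicity and
$0\le H_{n,t}\le1$, the value $H_{n,t}(x)$ lies within $\eps_{n,k}$ of this
interval. Hence $\abs{H_{n,t}(x)-G_t(x)}\le1/k+\eps_{n,k}$ for all $t$ and $x$.
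As $k$ is arbitrary,
\begin{equation}\label{eqn:close}
\norm{\exp(\bfeta_n)-G(\bfY_n)}_\infty
\le\sup_{t\in[0,1],\,x\in\R}\abs{H_{n,t}(x)-G_t(x)}\to_{n\to\infty}0.
\end{equation}

Assume \eqref{eqn:process}. For $h\in E^\circ[0,1]$ the inequalities
$G(y)\le h$ and $y\le G^{-1}(h)$ are equivalent. So, by \eqref{eqn:classes},
$\bfA_n=G(\bfY_n)$ satisfies \eqref{eqn:interior}. Lemma \ref{lem:slutsky} with
$\bfB_n=\exp(\bfeta_n)$ and $h=\exp(g)$ gives \eqref{eqn:copula}.

Assume \eqref{eqn:copula}. Taking $g=\log(h)$, we see that
$\bfA_n=\exp(\bfeta_n)$ satisfies \eqref{eqn:interior}, so Lemma
\ref{lem:slutsky} applies with $\bfB_n=G(\bfY_n)$. Let $f\in E[0,1]$ and
$h:=G(f)\in E[0,1]$. As each $G_t$ is nondecreasing, every path $y$ satisfies
\[
S_h(G(y))<0\implies y\le f\implies G(y)\le h.
\]
For $y=\bfY_n$ this yields $P(\bfY_n\le f)\to P(\bfV\le h)$. For $y=\bfxi$ it
yields $P(\bfxi\le f)=P(\bfV\le h)$, by Lemma \ref{lem:limit}\,(ii). This
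proves \eqref{eqn:process}.
\end{proof}

The bound \eqref{eqn:close} does not refer to any particular mode of
convergence. It therefore also recovers the equivalence of \citet{hl01} when
the marginal condition is assumed; these authors show in addition that uniform
convergence of the margins is necessary for weak convergence.

\begin{cor}
Under the assumptions of Theorem \ref{thm:main}, $\bfY_n\to_D\bfxi$ in $C[0,1]$
if and only if $\bfeta_n\to_D\bfeta$ in $C[0,1]$.
\end{cor}

\begin{proof}
The map $y\mapsto G(y)$ is continuous on $C[0,1]$, and $v\mapsto G^{-1}(v)$ is
continuous on the open set $O:=\{v\in C[0,1]:0<v<1\}$, which contains $\bfV$
a.s. Moreover, $G^{-1}(G(y))=y$ whenever $G(y)\in O$. By the portmanteau and
continuous mapping theorems, $\bfY_n\to_D\bfxi$ is thus equivalent to
$G(\bfY_n)\to_D\bfV$. In the same way, $\bfeta_n\to_D\bfeta$ is equivalent to
$\exp(\bfeta_n)\to_D\bfV$. Now use \eqref{eqn:close}.
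\end{proof}

Finally, we note two things that the proof of Theorem \ref{thm:main} did not
need. Condition \eqref{eqn:margins} was used only for the countably many
continuous functions $t\mapsto G_t^{-1}(u)$ with $u\in(0,1)$ rational. And the
independence of $\bfX^{(1)},\bfX^{(2)},\dots$ played no role: the theorem
remains true for arbitrarily dependent copies of $\bfX$, as long as
$\bfU^{(i)}=F(\bfX^{(i)})$.

\end{document}
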